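\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact conditions for the consistency of M estimates in separable nonlinear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $y_i=\beta'\mathbf{h}(x_i,\alpha)+e_i$ be a separable regression model with random predictors. Neither the parameter set nor $\mathbf h$ is assumed bounded, the scale may be estimated, and the loss of the errors may have infinite mean. For losses growing like $|u|^r$, $r\ge1$, we define a sequence $q_n$ through the error tails and the leverage of one design point. Under general conditions, M estimates are strongly consistent if and only if $\sum q_n<\infty$, and weakly consistent if and only if $nq_n\to0$. Under some further regularity, the probability of missing the parameter by a fixed amount has the exact order $nq_n$. In the exponential decay and logistic growth models, least squares needs only $\E e=0$, while the $L_1$ and Huber estimates are weakly consistent with no moments and strongly consistent exactly when $\E\log(1+e^+)<\infty$. For a Gaussian peak the last two are inconsistent under Cauchy errors.

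Key words and phrases: Separable models, M estimates, strong and weak consistency, leverage, heavy tails.
\end{abstract}

\section{Introduction}

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d.\ and follow the \emph{separable} model
\begin{equation}
y_i=g(x_i,\theta_0)+e_i,\qquad g(x,\theta)=\beta'\mathbf h(x,\alpha),\label{model}
\end{equation}
where $e_i$ is independent of $x_i$ and $\theta=(\alpha,\beta)\in\Theta=A\times B\subset R^{p_1}\times R^{p_2}$. Standard instances, all with $x\ge0$, are the Michaelis--Menten, logistic growth and exponential decay models:
\begin{align}
g&=\beta x/(x+\alpha), &&\alpha,\beta>0,\label{mm}\\
g&=\beta/\{\alpha_1+(1-\alpha_1)\exp(-\alpha_2x)\}, &&\alpha_1,\alpha_2,\beta>0,\label{logi}\\
g&=\beta_1+\textstyle\sum_{j=2}^k\beta_j\exp(\alpha_jx), &&k\ge2,\ \beta_j\ge0,\ \alpha_2\le\dots\le\alpha_k<0.\label{decay}
\end{align}
Positive exponents in (\ref{decay}) give the exponential growth model. We also treat general exponential sums and the Gaussian peak:
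\begin{align}
g&=\textstyle\sum_{j=1}^k\beta_j\exp(\alpha_jx), &&\beta_j\in R,\ \alpha_1\le\dots\le\alpha_k,\label{signed}\\
g&=\beta\exp\{-\alpha_1(x-\alpha_2)^2\}, &&\alpha_1>0,\ \alpha_2,\beta\in R.\label{peak}
\end{align}

Given a loss $\rho$ and a scale $\hat\sigma_n$, an \emph{M estimate} is any sequence of statistics $\hat\theta_n$ such that, for some constants $\eta_n\to0$,
\[
\lambda_n(\hat\theta_n)\le\inf_{\Theta}\lambda_n+\eta_n,\qquad
\lambda_n(\theta)=\frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-g(x_i,\theta)}{\hat\sigma_n}\Big).
\]
This includes exact minimizers when they exist. The choice $\rho(u)=u^2$ gives the least squares estimate (LSE).

Jennrich (1969) proved the consistency of the LSE for compact $\Theta$. Richardson and Bhattacharyya (1986) replaced compactness by the boundedness of $g$, and van de Geer and Wegkamp (1996) gave necessary and sufficient entropy conditions for general classes of functions. These results assume a finite error variance. For robust losses, Oberhofer (1982) and, in the nonlinear case, Fasano et al.\ (2012) work with a compact $\Theta$.

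The closest earlier work is that of Fasano and Maronna (2012). They state strong consistency in (\ref{model}) for noncompact $\Theta$ when the scale is known, $\mathbf h$ is bounded in $\alpha$, and $\E\rho(e)<\infty$. We show in Section 2 that their statement needs an additional hypothesis when $A$ is not compact.

General theorems for noncompact parameter sets, from Huber (1967) to the recent block version of Wald's theorem by Reverbel and Segers (2026), give sufficient conditions in terms of integrable suprema. These do not settle the case $\E\rho(e)=\infty$. In (\ref{decay}), for instance, the leftmost point of any block can be fitted on its own, so for the usual convex losses the block condition still requires $\E\rho(e^+)<\infty$.

In this article we find the exact condition for strong consistency, the exact condition for weak consistency, and the order of the probability of error. The scale may be estimated and $\mathbf h$ may be unbounded. We then evaluate the conditions in all the models above.

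\section{The assumptions}

Throughout, $\rho(u)$ is a continuous nondecreasing function of $|u|$ with $\rho(0)=0$. The letters $c,C$ denote positive constants that may change from line to line, and $a^{\pm}=\max(\pm a,0)$. We say that $\rho$ has \emph{order} $r\ge1$ if for all $0\le a\le b$
\[
\rho(b)-\rho(a)\le C(1+b^r-a^r),\qquad b^r-a^r\le C\{1+\rho(b)-\rho(a)\}.
\]
The square has order 2. The absolute value and Huber's function have order 1.

Let $z_i=(x_i,e_i)$, let $z_0$ be one more independent copy, and write $z=(x,e)$ for a generic one. Averages over $z_1,\dots,z_n$ are denoted by $\Pn$. Put
\[
g_\theta=g(x,\theta),\quad g_0=g_{\theta_0},\quad d_\theta=g_\theta-g_0,\quad
m_s(e,t)=\rho\Big(\frac{e-t}s\Big)-\rho\Big(\frac es\Big),
\]
and $m_{\theta,s}=m_s(e,d_\theta)$. Thus $\lambda_n(\theta)-\lambda_n(\theta_0)=\Pn m_{\theta,\hat\sigma_n}$. We use the following conditions.

\begin{description}
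\item[A] $tB\subset B$ for every $t>0$, and $\mathbf h$ is measurable in $x$ and continuous in $\alpha$.

\item[B] There are compact sets $\Sigma\subset I=[s_0,s_1]\subset(0,\infty)$ such that, a.s., $\mathrm{dist}(\hat\sigma_n,\Sigma)\to0$ and $\hat\sigma_n\in I$ ultimately.

\item[C] $\E m_s^-(e,t)<\infty$ for all $t$ and $s\in\Sigma$, and $\inf_{s\in\Sigma,\,|t|\ge\delta}\E m_s(e,t)>0$ for all $\delta>0$.

\item[D] If $g_{\theta_j}\to g_0$ in probability for a sequence $\theta_j\in\Theta$, then $\theta_j\to\theta_0$.

\item[E] The class $\{\arctan d_\theta\}$ is Glivenko--Cantelli, that is,
\[
\sup_{\theta\in\Theta}|\Pn\arctan d_\theta-\E\arctan d_\theta|\to0\quad\text{a.s.}
\]

\item[F] $\rho$ has order $r\ge1$, $\E|g_0|^r<\infty$, and $G=\sup_{\theta\in U_0}|g_\theta|$ has a finite mean for some neighborhood $U_0$ of $\theta_0$.
\end{description}

By (A), all suprema below may be taken over a countable dense set and are therefore measurable.

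A known scale corresponds to $\hat\sigma_n=1$ and $\Sigma=I=\{1\}$. Condition (B) also admits any scale that converges a.s.\ to a positive constant, or that merely stays in a fixed compact subset of $(0,\infty)$.

Condition (C) centers the errors. It means $\E e=0$ for the LSE, and that zero is the unique median for the $L_1$ estimate. For Huber's function it holds if $e$ has an even density that is positive near zero. If $\E\rho(e/s_0)<\infty$, Fatou's lemma reduces (C) to the requirement that $\E\rho((e-t)/s)$ have its only minimum at $t=0$, for each $s\in\Sigma$.

Condition (D) is identifiability, extended to sequences that approach the border of $\Theta$. If it fails, there are parameters bounded away from $\theta_0$ whose loss is arbitrarily close to $\lambda_n(\theta_0)$.

Condition (E) involves no moments. It holds when $\Theta$ is compact. It also holds for \emph{VC models}, those in which the subgraphs of the $g_\theta$ form a Vapnik--Chervonenkis class. Any $g$ built from $x$ and $\theta$ by finitely many arithmetic operations, exponentials and logarithms gives a VC model (Wilkie, 1996; Laskowski, 1992). This covers all our examples.

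Condition (E) cannot be omitted, even for bounded $\mathbf h$. Take least squares, normal errors, $x$ uniform on $(0,1)$ and $g=\beta\cos(\alpha x)$, with $\alpha\ge1$, $\beta\ge0$ and a positive true $\beta$. All seven hypotheses of Fasano and Maronna (2012) hold. So do our other conditions, (D) by the Riemann--Lebesgue lemma. The $x_i$ are a.s.\ rationally independent, so Kronecker's theorem gives $\inf\lambda_n=0$. On a compact neighborhood of $\theta_0$, however, $\min\lambda_n\to\E e^2>0$. Hence no M estimate is consistent.

Finally, (F) concerns $g$ only near $\theta_0$.

\section{The results}

For $\rho$ of order $r$, define the \emph{leverage} of $x_0$ in the direction of $e_0$ by
\[
\kappa_n=\sup_{\theta\in\Theta}\frac{\{(g(x_0,\theta)\sgn e_0)^+\}^r}{\sum_{j=1}^n|g(x_j,\theta)|^r},
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. For the LSE in a linear model and $e_0\neq0$ this is the familiar $x_0'(\sum x_jx_j')^{-1}x_0$. Put
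\[
\ell_n=\begin{cases}\min(1,\kappa_n)^{1/(r-1)}&\text{if }r>1,\\ \one\{\kappa_n>1\}&\text{if }r=1,\end{cases}
\qquad q_n=\Pp(\ell_n|e_0|^r>n).
\]
The sequence $q_n$ is nonincreasing and does not depend on $\theta_0$ or on the scale. The main result is the following.

\begin{theorem}\label{main}
Let model (\ref{model}) satisfy (A)--(F), and let $\hat\theta_n$ be any M estimate.
\begin{enumerate}
\item[(i)] $\hat\theta_n\to\theta_0$ a.s.\ if and only if $\sum_nq_n<\infty$. If the series diverges, then a.s.\ $\hat\theta_n\notin U_0$ infinitely often.
\item[(ii)] In a VC model, $\hat\theta_n\to\theta_0$ in probability if and only if $nq_n\to0$.
\item[(iii)] In a VC model, suppose that $nq_n\to0$ and $0<q_n\le Cq_{2n}$ for all $n$. Suppose also that the scale is known, $e$ is symmetric, $G$ is bounded and $g_0$ is not a.s.\ zero. Then for every small enough $\varepsilon>0$ there are $c,C$ such that for all large $n$
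\[
c\,nq_n\le\Pp(\|\hat\theta_n-\theta_0\|>\varepsilon)\le C\,nq_n.
\]
\end{enumerate}
\end{theorem}

The case of an integrable loss, which includes every bounded $\rho$, is much simpler and does not need (F).

\begin{theorem}\label{easy}
Under (A)--(E), if $\E\rho(e/s_0)<\infty$ then every M estimate is strongly consistent.
\end{theorem}

\begin{corollary}\label{cor}
Consider models (\ref{mm})--(\ref{peak}) and the exponential growth model. Assume (B) and (C), and that $x$ has a density. Let the true coefficients $\beta_j$ be nonzero and the true exponents of each exponential sum be distinct, and in (\ref{logi}) let the true $\alpha_1$ differ from 1.
\begin{enumerate}
\item[(a)] If $\E\rho(e/s_0)<\infty$, M estimates are strongly consistent in all these models.
\end{enumerate}
Now let $\rho$ have order $r$. In the exponential growth model let $x$ be bounded. In (\ref{signed}) let $x$ range over a compact interval, with a density bounded away from $0$ and $\infty$.
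\begin{enumerate}
\item[(b)] In all the models except (\ref{peak}), M estimates are strongly consistent if $r>1$ and weakly consistent if $r=1$.
\item[(c)] For $r=1$ they are strongly consistent if and only if
\[
\begin{array}{ll}
\sum_n\Pp(x_0>x_1+\dots+x_n)\Pp(e>n)<\infty&\text{in (\ref{mm})},\\[2pt]
\E\log(1+e^+)<\infty&\text{in (\ref{logi}), (\ref{decay}), exponential growth},\\[2pt]
\E\log(1+|e|)<\infty&\text{in (\ref{signed})}.
\end{array}
\]
\item[(d)] In (\ref{peak}) they are strongly consistent if and only if $\E|e|^r<\infty$, and weakly consistent if and only if $n\Pp(|e|^r>n)\to0$.
\end{enumerate}
\end{corollary}

The proof of (c) and (d) gives the order of $q_n$, so Theorem \ref{main}(iii) applies as well. Take Huber's estimate with known scale and Student errors with $f$ degrees of freedom. The probability of error has exact order $n^{-f}$ in (\ref{logi}), (\ref{decay}) and (\ref{signed}). In (\ref{peak}) it has exact order $n^{1-f}$ if $f>1$, and does not tend to zero if $f\le1$.

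The proofs rest on two lemmas. The first compares what a fit can gain at one observation with what it pays at the others. For a single pair of functions, comparisons of this kind go back to Kesten (1970) and Erickson (1973).

Let $u_\theta\ge0$ and $v_\theta\ge1$ be measurable functions of $z$, with $\theta$ in a countable set. Define
\[
R_n=\sup_\theta\frac{u_\theta(z_0)}{\sum_{j=1}^nv_\theta(z_j)},\qquad
Q_{n,i}=\sup_\theta\frac{u_\theta(z_i)}{\sum_{1\le j\le n,\,j\ne i}v_\theta(z_j)}.
\]
Let $N_n(t)$ be the number of $i\in\{1,\dots,n\}$ with $Q_{n,i}>t$. Let $\tau$ be the least $n\ge0$ such that $u_\theta(z_0)\le\sum_{j=1}^nv_\theta(z_j)$ for all $\theta$. Then $\E\tau\le1+\sum_{n\ge1}\Pp(R_n>1)$.

\begin{lemma}\label{ratio}
Let $t>0$, let $k$ be a positive integer, and put $\pi_n=\Pp(R_n>t)$.
\begin{enumerate}
\item[(a)] $\Pp(R_{kn}>t)\le2\Pp(R_n>kt/2)$. Hence neither of the properties $\sum\pi_n<\infty$ and $n\pi_n\to0$ depends on $t$.
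\item[(b)] If $\E\tau<1/k$, then a.s., for all large $n$, $k\Pn u_\theta\le\Pn v_\theta$ for all $\theta$.
\item[(c)] If $\sum\pi_n=\infty$, then a.s.\ $N_n(t)\ge1$ infinitely often.
\item[(d)] If $\Pp(N_n(t)\ge1)\to0$, then $n\pi_n\to0$. If $n\pi_n\to0$ and $0<\pi_n\le C\pi_{2n}$, then $\Pp(N_n(t)\ge1)\ge(1-o(1))n\pi_n$.
\end{enumerate}
\end{lemma}

\textbf{Proof of Lemma \ref{ratio}:} (a) Split $z_1,\dots,z_{kn}$ into $k$ blocks of size $n$. For each $\theta$, at least $k/2$ blocks carry at most a fraction $2/k$ of $\sum v_\theta(z_j)$. So if $R_{kn}>t$, at least $k/2$ of the ratios computed from a single block exceed $kt/2$. Markov's inequality for the number of such blocks gives the bound. The second claim follows because $R_n$ is nonincreasing in $n$.

(b) Divide the observations of even index into $k$ streams according to the index modulo $2k$, and fix one stream. Let $\tau_1$ be the least number of its initial terms whose $v_\theta$ add up to at least $u_\theta(z_1)$ for all $\theta$. Let $\tau_2$ be the number of subsequent terms needed in the same way for $z_3$, and so on. By the strong Markov property the $\tau_j$ are i.i.d.\ copies of $\tau$.

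The odd indices up to $n$ therefore use $(\E\tau+o(1))n/2$ terms a.s., while the stream has $(1/k+o(1))n/2$ terms of index at most $n$. Hence ultimately, for all $\theta$, the sum of $u_\theta$ over odd $i\le n$ is at most the sum of $v_\theta$ over the stream up to $n$. Add these $k$ inequalities and the $k$ obtained by exchanging odd and even.

(c) The event $D_n=\{Q_{n,n}>t\}$, $n\ge2$, has probability $\pi_{n-1}$. For $l\ge n+2$, deleting $z_1,\dots,z_n$ from the denominator of $Q_{l,l}$ gives $\Pp(D_n\cap D_l)\le\Pp(D_n)\Pp(D_{l-n})$. So if $S$ is the mean of $\sum_{n\le N}\one_{D_n}$, its second moment is at most $3S+2S^2$. By Kochen and Stone (1964), the probability that infinitely many $D_n$ occur is at least $\limsup S^2/(3S+2S^2)=1/2$. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt--Savage law.

(d) Write $N_n=N_n(t)$ and $\delta_n=\Pp(N_n\ge1)\le\E N_n=n\pi_{n-1}$. In both claims $\delta_n\to0$. For $l\le\sqrt n$ fix $l$ disjoint blocks of $n_l=\lfloor n/l\rfloor$ indices. Given $N_n\ge l$, draw at random $l$ of the indices counted by $N_n$. By exchangeability they form a uniformly distributed subset, which meets every block with probability $n_l^l/\binom nl\ge6^{-l}$. An index counted in the whole sample is also counted within its own block, and the blocks are independent. Therefore
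\[
\Pp(N_n\ge l)\le(6\delta_{n_l})^l,\qquad l\le\sqrt n.
\]
Here $\max_l\delta_{n_l}\to0$, so for large $n$ the terms with $l>\sqrt n$ contribute at most $n2^{-\lfloor\sqrt n\rfloor}$ to $\E N_n=\sum_l\Pp(N_n\ge l)$. It follows that $\E N_n\to0$, which is the first claim.

Under the doubling condition there is $\nu$ such that $\pi_n\ge cn^{-\nu}$ and $\delta_{n_l}\le Cl^\nu n\pi_n$. Then
\[
\sum_{l\ge2}\Pp(N_n\ge l)\le C(n\pi_n)^2\sum_{l\ge2}l^{2\nu}2^{-l}+n2^{-\lfloor\sqrt n\rfloor}=o(n\pi_n).
\]
Since $\E N_n\ge n\pi_n$, the second claim follows.$\blacksquare$

\medskip
To treat the three parts of Theorem \ref{main} together, call a sequence of events \emph{typical}
\begin{itemize}
\item in sense (i), if a.s.\ the events ultimately hold;
\item in sense (ii), if their probabilities tend to one;
\item in sense (iii), if their complements have probability $O(nq_n)$.
\end{itemize}
Sense (iii) is used only under the hypotheses of Theorem \ref{main}(iii). These provide an integer $\nu\ge1$ such that
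\begin{equation}
q_l\le C(n/l)^\nu q_n,\qquad1\le l\le n.\label{dbl}
\end{equation}
In all three senses, finite intersections of typical sequences are typical, and so are events whose complements have exponentially small probability.

\begin{lemma}\label{reduce}
Assume (A)--(E) and fix one of the three senses. Suppose that for every $\varepsilon>0$ there is $M$ for which the event
\begin{equation}
\Pn\big[m^-_{\theta,s}\one\{|e|>M\}\big]\le\varepsilon\,(1+\Pn m^+_{\theta,s})\quad\text{for all }\theta\in\Theta,\ s\in I\label{tail}
\end{equation}
is typical. Then $\{\hat\theta_n\in U\}$ is typical for every neighborhood $U$ of $\theta_0$.
\end{lemma}

\textbf{Proof of Lemma \ref{reduce}:} By (D) there is $\delta\in(0,1)$ such that $\Pp(|d_\theta|\ge\delta)\ge\delta$ for $\theta\notin U$. By (C) there is $\gamma\in(0,1)$ such that $\E m_s(e,t)>\gamma$ for $|t|\ge\delta$ and $s\in\Sigma$. Put $\eta=\gamma\delta/4$.

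Let $M_0$ correspond to $\varepsilon=1/2$. Since $m^-_{\theta,s}\le\rho(e/s_0)$, on the event (\ref{tail}) the inequality $\Pn m_{\theta,s}\le1$ implies
\[
1+\Pn m^+_{\theta,s}\le C_0:=4+2\rho(M_0/s_0).
\]
Let $M$ correspond to $\varepsilon=\eta/C_0$. Put $\chi_L(e)=\min\{1,(L+1-|e|)^+\}$ and
\[
\varphi_L(e,t,s)=\min\{m_s^+(e,t),L\}\,\chi_L(e)-m_s^-(e,t)\,\chi_M(e).
\]
On the intersection of the two events we have, for all $L$, $\theta$ and $s\in I$,
\begin{equation}
\Pn m_{\theta,s}\ge\min\{1,\ \Pn\varphi_L(e,d_\theta,s)-\eta\}.\label{low}
\end{equation}

The function $\varphi_L$ extends continuously to $[-\infty,\infty]^2\times I$. Hence $\Phi_L(t,s)=\E\varphi_L(e,t,s)$ is continuous on $[-\infty,\infty]\times I$. It is nondecreasing in $L$. For $s\in\Sigma$ its limit is at least $\E m_s(e,t)$ when $t$ is finite, and equals $\E[\sup\rho-\rho(e/s)]\ge\E m_s(e,\delta)$ when $t=\pm\infty$. So the increasing open sets
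\[
\{(t,s):\Phi_L(t,s)>\gamma\one\{|t|\ge\delta\}-\eta\}
\]
cover the compact set $[-\infty,\infty]\times\Sigma$. One of them contains $[-\infty,\infty]\times\Sigma'$, where $\Sigma'$ is a neighborhood of $\Sigma$ in $I$. Fix that $L$. As $x$ and $e$ are independent,
\[
\E\varphi_L(e,d_\theta,s)\ge\gamma\delta-\eta=3\eta\qquad\text{for }\theta\notin U,\ s\in\Sigma'.
\]

A continuous function of finitely many Glivenko--Cantelli classes is Glivenko--Cantelli if it has an integrable envelope (van der Vaart and Wellner, 2000). Applied to $\{\arctan e\}$, $\{\arctan d_\theta\}$ and the constants in $I$, this gives
\[
\sup_{\theta,s}|\Pn\varphi_L(e,d_\theta,s)-\E\varphi_L(e,d_\theta,s)|\to0
\]
a.s., and in mean because $\varphi_L$ is bounded. By the bounded differences inequality (McDiarmid, 1989), the supremum exceeds $\eta$ with exponentially small probability. Also $\{\hat\sigma_n\in\Sigma'\}$ is typical. By (\ref{low}), it is thus typical that $\lambda_n(\theta)\ge\lambda_n(\theta_0)+\eta$ for all $\theta\notin U$. This forces $\hat\theta_n\in U$ once $\eta_n<\eta$.$\blacksquare$

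\medskip
\textbf{Proof of Theorem \ref{main}:} Put
\[
\mu(e,t)=|e-t|^r-|e|^r,\qquad w(e,t)=|e|^{r-1}\min\{|e|,(t\sgn e)^+\}.
\]
Since $\rho$ has order $r$, uniformly in $s\in I$ we have
\begin{equation}
m_s^\pm\le C(1+\mu^\pm),\qquad\mu^\pm\le C(1+m_s^\pm).\label{comp}
\end{equation}
We also use the elementary inequalities
\begin{gather}
\mu^-\le rw,\qquad2^{-r}|t|^r\le\mu+(r+1)w,\label{el1}\\
|\mu|\le C(|t|^r+|e|^{r-1}|t|),\qquad\mu\le-w\ \text{ if }0<t\sgn e\le|e|.\label{el2}
\end{gather}
To check the second one in (\ref{el1}), let $e\ge0$. For $t\le0$ we have $\mu\ge|t|^r$. For $0<t\le2e$ we have $(t/2)^r\le w$ and $\mu\ge-rw$. For $t>2e$ we have $\mu\ge(t/2)^r-w$.

Condition (C) at $t=\pm1$, together with (\ref{comp}) and (\ref{el2}), shows that $\E|e|^{r-1}<\infty$.

Let $R_n$, $Q_{n,i}$ and $\tau$ refer to
\[
u_\theta=w(e,g_\theta),\qquad v_\theta=1+|g_\theta|^r.
\]
We divide the proof into five steps. The first three give sufficiency and the upper bound, and the last two give necessity and the lower bound.

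\textbf{Step 1: reduction.} We claim that the hypothesis of Lemma \ref{reduce} holds if, for every $\varepsilon>0$, the event
\begin{equation}
\Pn[u_\theta\one\{|e|>M\}]\le\varepsilon\,\Pn v_\theta\quad\text{for all }\theta\label{S}
\end{equation}
is typical for some $M$, and hence for all larger $M$.

Let $b_0=1+|g_0|^r+w(-e,g_0)$, which is integrable. Since $w(e,d_\theta)\le u_\theta+w(-e,g_0)$, (\ref{comp}) and (\ref{el1}) give
\begin{equation}
m^-_{\theta,s}\le C_1(u_\theta+b_0),\qquad v_\theta\le C_1(m^+_{\theta,s}+u_\theta+b_0).\label{two}
\end{equation}
For large $M$ and $C$, the events $\Pn[b_0\one\{|e|>M\}]\le\varepsilon$ and $\Pn b_0\le C$ are typical. In senses (i) and (ii) this is the Law of Large Numbers. In sense (iii) $g_0$ is bounded. The first event is then handled by Hoeffding's inequality for $\Pn\one\{|e|>M\}$ and by (\ref{S}) at $\theta_0$ for the sample $(x_i,-e_i)$, which has the same law as the original one. The second follows because $b_0$ is bounded on $\{|e|\le M\}$.

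Use (\ref{S}) with $\varepsilon=1/(2C_1)$, and $u_\theta\le|e|^r$, in the second inequality of (\ref{two}). It follows that typically $\Pn v_\theta\le C_2(1+\Pn m^+_{\theta,s})$ for all $\theta$ and $s$, with a fixed $C_2$. For arbitrary $\varepsilon$, the first inequality of (\ref{two}) now yields (\ref{tail}) with $C_1(C_2+1)\varepsilon$ in place of $\varepsilon$. This proves the claim.

\textbf{Step 2: sufficiency in (i).} We first show that
\begin{equation}
\Pp(R_n>1)\le q_n.\label{Rq}
\end{equation}
Suppose $u_\theta(z_0)>\sum_{j=1}^nv_\theta(z_j)$. By shrinking $\beta$ we may assume that $t=g(x_0,\theta)\sgn e_0\in(0,|e_0|]$. Then $|e_0|^{r-1}t>n+t^r/\kappa_n$. Thus $\kappa_n>(t/|e_0|)^{r-1}$, which gives $\ell_n\ge t/|e_0|$ and $\ell_n|e_0|^r>n$. This proves (\ref{Rq}).

If $\sum q_n<\infty$, then $\E\tau<\infty$ by (\ref{Rq}). Replacing $u_\theta$ by $u_\theta\one\{|e|>M\}$ replaces $\tau$ by $\tau\one\{|e_0|>M\}$, whose mean tends to zero as $M\to\infty$. Lemma \ref{ratio}(b) gives (\ref{S}) in sense (i), and Lemma \ref{reduce} gives strong consistency.

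\textbf{Step 3: sufficiency in (ii) and the upper bound in (iii).} Choose $M$ with $\E[|e|^{r-1}\one\{|e|>M\}]\le\varepsilon/2$. Put $V_\theta=\sum_{j=1}^nv_\theta(z_j)$ and
\[
\xi_i(\theta)=\frac{u_\theta(z_i)}{V_\theta}\one\{|e_i|>M,\ Q_{n,i}\le1\},\qquad Y=\sum_{i=1}^n\min(Q_{n,i},1)^2.
\]
Given $x_1,\dots,x_n$, the processes $\xi_i$ are independent and $0\le\xi_i\le\min(Q_{n,i},1)$. Their conditional means add up to at most $\varepsilon/2$, because $u_\theta\le|e|^{r-1}v_\theta$.

We use the following maximal inequality (Pollard, 1990, Sections 4 and 7). Let $\xi_i$ be independent processes with envelopes $F_i$, such that the set of vectors $(\xi_i(\theta))_{i\le n}$ always has pseudodimension at most $p$. Then for every integer $K\ge1$
\[
\E\sup_\theta\Big|\sum_i(\xi_i(\theta)-\E\xi_i(\theta))\Big|^{2K}\le C(K,p)\,\E\Big(\sum_iF_i^2\Big)^K.
\]
In our case $\xi_i(\theta)$ is a factor free of $\theta$ times
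\[
\min\{|e_i|/V_\theta,\ (g(x_i,\tilde\theta)\sgn e_i)^+\},\qquad\tilde\theta=(\alpha,\beta/V_\theta)\in\Theta.
\]
Coordinatewise minima, maxima and rescalings keep the pseudodimension bounded (Pollard, 1990, Section 5). So in a VC model $p$ can be chosen independently of the sample and of $n$. Apply the inequality conditionally on the $x_i$, and note that $\max_iQ_{n,i}>1$ implies $Y\ge1$. We obtain
\begin{equation}
\Pp\{\text{(\ref{S}) fails}\}\le C\,\E Y^K.\label{YK}
\end{equation}

Expand $Y^K$ and put $n'=\lfloor n/K\rfloor-1$. In each product, give every distinct index $i$ its own set of $n'$ further indices, disjoint from all the others, and keep only these in the denominator of $Q_{n,i}$. This does not decrease the factors and makes them independent. Hence
\begin{equation}
\E Y^K\le C\max_{j_1+j_2+\dots=K}\ \prod_i\omega_{j_i},\qquad\omega_j=n\,\E\min(R_{n'},1)^{2j},\label{part}
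\end{equation}
where the maximum is over the partitions of $K$ into positive integers.

Let $a_0=1$ and $a_l=(l+1)q_l$. For $0<t\le1$ put $k=\lceil2/t\rceil$ and $l(t)=\lfloor n'/k\rfloor$, so that $l(t)+1\ge n't/3$. Lemma \ref{ratio}(a) and (\ref{Rq}) give $tn'\Pp(R_{n'}>t)\le6a_{l(t)}$, a bound that is trivial when $l(t)=0$. Therefore
\[
\omega_j\le C\int_0^1t^{2j-2}a_{l(t)}\,dt.
\]
If $nq_n\to0$, then $\omega_1\to0$ by dominated convergence. Taking $K=1$ shows that (\ref{S}) is typical in sense (ii).

In case (iii), (\ref{dbl}) gives $a_{l(t)}\le C\min(1,t^{-\nu}nq_n)$. Let $J=\nu+1$. Then $\omega_j\le Cnq_n$ for $j\ge J$. Since $\min(1,y)\le y^{1/J}$, also $\omega_j\le C(nq_n)^{1/J}$ for every $j$. Any partition of $K=J^2$ has a part of size at least $J$ or has at least $J$ parts. So (\ref{YK}) and (\ref{part}) show that (\ref{S}) is typical in sense (iii). In both cases Step 1 and Lemma \ref{reduce} conclude the argument.

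\textbf{Step 4: necessity in (i) and (ii).} For a constant $H\ge0$, let $R_n^*$ and $N_n^*$ refer to
\[
u^*_\theta=u_\theta\one\{\min(|e|,|g_\theta|)>H\},\qquad v^*_\theta=v_\theta+|e|^{r-1}(1+|g_\theta|).
\]
Let $b=1+|g_0|^r+|e|^{r-1}G$, which is integrable. Suppose that $s=\hat\sigma_n\in I$ and $N_n^*(k)\ge1$. Then for some $\theta$ and $i$
\begin{equation}
u_\theta^*(z_i)>k\sum_{j\ne i}v^*_\theta(z_j)\ge k(n-1).\label{wit}
\end{equation}
By shrinking $\beta$ we may assume $|g(x_i,\theta)|\le|e_i|$. At $z_i$, (\ref{el2}) gives
\[
\mu(e,d_\theta)=\mu(e,g_\theta)+\mu(e-g_\theta,-g_0)\le-u^*_\theta+Cb.
\]
At the other observations it gives $\mu(e,d_\theta)\le C(v^*_\theta+b)$. For $\tilde\theta\in U_0$, (\ref{el1}) gives $\mu^-(e,d_{\tilde\theta})\le Cb$. By (\ref{comp}),
\begin{equation}
n\Big\{\lambda_n(\theta)-\inf_{U_0}\lambda_n\Big\}\le-c_3u^*_\theta(z_i)+C_3\sum_{j\ne i}v_\theta^*(z_j)+C_3\sum_{j=1}^nb(z_j),\label{drop}
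\end{equation}
where $c_3,C_3$ do not depend on $k$ or $H$. Fix $k$ so large that, by (\ref{wit}), the right-hand side is at most $-n$ whenever $n\ge2$ and $\Pn b\le\E b+1$. Then a.s., for all large $n$,
\begin{equation}
N_n^*(k)\ge1\ \Longrightarrow\ \hat\theta_n\notin U_0.\label{out}
\end{equation}

Now take $H=0$ and put $W=\ell_n|e_0|^r$. On $\{W>n\}$ we have $\min(1,\kappa_n)=\ell_n^{r-1}$. From a countable dense subset of $\Theta$ take the first point at which the ratio defining $\kappa_n$ exceeds $\ell_n^{r-1}/2$. Rescale its $\beta$ so that $g(x_0,\theta)\sgn e_0=\ell_n|e_0|$. This $\theta$ depends only on $e_0,x_0,\dots,x_n$, and
\begin{equation}
u_\theta(z_0)=W,\qquad\sum_{j=1}^nv_\theta(z_j)\le n+2W\le3W.\label{W}
\end{equation}
Given those variables, $\sum_{j=1}^nv^*_\theta(z_j)$ has mean at most $CW$, so it is at most $2CW$ with probability at least $1/2$. Hence for some $c>0$
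\begin{equation}
\Pp(R^*_n>c)\ge c\,q_n.\label{qR}
\end{equation}

If $\sum q_n=\infty$, parts (a) and (c) of Lemma \ref{ratio} show that a.s.\ $N_n^*(k)\ge1$ infinitely often. If $nq_n\not\to0$, parts (a) and (d) show that $\Pp(N_n^*(k)\ge1)\not\to0$. In view of (\ref{out}), this completes (i) and (ii).

\textbf{Step 5: the lower bound in (iii).} Here $b\le C(1+|e|^{r-1})$. For $H\ge1$ we then have, in (\ref{drop}), $b(z_j)\le Cv^*_\theta(z_j)$ and $b(z_i)\le Cu^*_\theta(z_i)/H$. So for large fixed $H$ and $k$, the right-hand side of (\ref{drop}) is at most $-c_3u^*_\theta(z_i)/2\le-n$. Thus (\ref{out}) holds for all $n$ beyond a nonrandom index.

We check that (\ref{qR}) remains true for this $H$ and large $n$. Take $\theta=\theta_0$ in the definition of $\kappa_n$. As $g_0$ is bounded and not a.s.\ zero, and $e_0$ is symmetric, there is $c_4\in(0,1)$ such that
\[
\Pp\big(\kappa_n\ge c_4/n\ \big|\ |e_0|\big)\ge c_4\quad\text{on }\{e_0\ne0\}.
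\]
Given $|e_0|$, the events $\{W>n\}$ and $\{\kappa_n\ge c_4/n\}$ are both increasing in $\kappa_n$, and hence nested. Their intersection therefore has probability at least $c_4q_n$. On it, the parameter in (\ref{W}) satisfies $|g(x_0,\theta)|^r=\ell_n^{r-1}W>c_4$, and $|e_0|>n^{1/r}>H$ for large $n$. Multiplying its $\beta$ by $Hc_4^{-1/r}$ gives $u_\theta^*(z_0)\ge W$ and $\sum_{j=1}^n v_\theta(z_j)\le CW$. Now (\ref{qR}) follows as before.

Let $\pi_n=\Pp(R_n^*>k)$. Since $R_n^*\le R_n$, (\ref{Rq}) gives $\pi_n\le q_n$. Lemma \ref{ratio}(a), (\ref{qR}) and (\ref{dbl}) give $\pi_n\ge cq_n$. By Lemma \ref{ratio}(d) and (\ref{out}), $\Pp(\hat\theta_n\notin U_0)\ge cnq_n$ for large $n$.$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{easy}:} Since $m^-_{\theta,s}\le\rho(e/s_0)$, the Law of Large Numbers gives (\ref{tail}) in sense (i) for large $M$. Apply Lemma \ref{reduce}.$\blacksquare$

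\medskip
\textbf{Proof of the Corollary:} All the models are VC and satisfy (A). In (b)--(d), $G$ is bounded for a small $U_0$, so (F) holds.

To verify (D), let $g_{\theta_j}\to g_0$ in probability. By passing to subsequences we may assume pointwise convergence on a set of positive Lebesgue measure. In (\ref{mm}), $1/g$ is affine in $1/x$, so two points suffice to give $\theta_j\to\theta_0$. In (\ref{peak}), $\log|g|$ is quadratic in $x$, and three points suffice.

For sums of $k$ exponentials, an intercept counting as exponent zero, we use Prony's method. By Lebesgue's density theorem the set of convergence contains a progression $a+i\delta$, $0\le i<2k$, with $\delta>0$. Write $\prod_j(\zeta-\exp(\alpha_j\delta))=\sum_{l=0}^kp_l\zeta^l$. Then
\begin{equation}
\sum_{l=0}^kp_l\,g(x+l\delta,\theta)=0\quad\text{for all }x.\label{prony}
\end{equation}
At $x=a+i\delta$, $0\le i<k$, this is a linear system for $p_0,\dots,p_{k-1}$. Its Hankel matrix is nonsingular at $\theta_0$, by its Vandermonde factorization. So the $p_l$ converge to their values at $\theta_0$. The ordered exponents then converge, and so do the $\beta_j$. Model (\ref{logi}) reduces to this case, because $1/g$ is a sum of two exponentials with coefficients $\alpha_1/\beta$ and $(1-\alpha_1)/\beta$. Part (a) now follows from Theorem \ref{easy}.

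For (b) and (c) we show that, in all the models except (\ref{peak}),
\begin{equation}
\Pp(\kappa_n>t\mid e_0)\le C/(nt),\qquad0<t\le1.\label{lev}
\end{equation}

\textbf{Case I: models (\ref{mm})--(\ref{decay}) and exponential growth.} Each $g(\cdot,\theta)$ is nonnegative and monotone. If $j$ of the points $x_1,\dots,x_n$ lie to the left of $x_0$, then $\kappa_n\le1/\min(j,n-j)$. As $j$ is uniform on $\{0,\dots,n\}$, (\ref{lev}) follows.

\textbf{Case II: model (\ref{signed}).} We need a crude form of the pointwise Remez inequality of Borwein and Erd\'elyi (2000). We derive it from (\ref{prony}), a device used by Chen and Price (2019) for Fourier sums. Let $s$ be the distance from $x_0$ to the nearer end of the support, and let
\[
T=\{x:|x-x_0|<s,\ |g(x,\theta)|\ge|g(x_0,\theta)|/k\}.
\]
For $0<\delta<s/k$, use (\ref{prony}) with the largest $|p_l|$ placed at $x_0$. It shows that $x_0+j\delta\in T$ for some $j$ with $0<|j|\le k$. Hence $T$ has measure at least $s/(2k^2)$.

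A nontrivial sum of $k+1$ real exponentials has at most $k$ zeros, so $T$ consists of at most $2k+1$ intervals. Cut $(x_0-s,x_0+s)$ into $24k^3$ equal open cells. Whatever $\theta$ is, $T$ contains one of them. So $\kappa_n\le k^r/N$, where $N$ is the least number of the points $x_1,\dots,x_n$ in a cell. Each cell has probability at least $cs$, the variable $s$ has a bounded density, and $\int_0^1\Pp(\mathrm{Bin}(n,p)=j)\,dp=1/(n+1)$ for $0\le j\le n$. A union bound over the cells gives $\Pp(N<k^r/t)\le C/(nt)$, which proves (\ref{lev}).

If $r>1$, (\ref{lev}) gives $q_n\le C\,\E\min\{1,(|e|^{r-1}/n)^r\}$, and so $\sum q_n\le C(1+\E|e|^{r-1})<\infty$. If $r=1$ it gives $nq_n\le C\Pp(|e|>n)\to0$. This proves (b).

Let $r=1$. In Case I we have $\kappa_n=0$ when $e_0\le0$, so that $nq_n\le C\Pp(e>n)$. In (\ref{decay}), $\kappa_n=\infty$ when $e_0>0$ and $x_0$ is the smallest of $x_0,\dots,x_n$: take $\beta_1=0$ and let the exponents tend to $-\infty$. The same holds with the largest point in the exponential growth model, and also in (\ref{logi}), where we first let $\alpha_1\to0$. In these three models, therefore,
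\[
\Pp(e>n)/(n+1)\le q_n\le C\,\Pp(e>n)/n.
\]
In (\ref{signed}) the same bounds hold with $|e|$ in place of $e$. Summing over $n$ gives the logarithmic conditions.

In (\ref{mm}), the inequality $x_0/(x_0+\alpha)>\sum_{j=1}^nx_j/(x_j+\alpha)$ forces $x_0>\max_{j\ge1}x_j$, and then $x_0>x_1+\dots+x_n$. Conversely, the last inequality implies the first for large $\alpha$. Hence $q_n=\Pp(x_0>x_1+\dots+x_n)\Pp(e>n)$, which completes (c).

Finally, in (\ref{peak}) take $\alpha_2=x_0$ and let $\alpha_1\to\infty$. This shows that $\kappa_n=\infty$ a.s.\ on $\{e_0\ne0\}$. So $q_n=\Pp(|e|^r>n)$, and (d) follows.$\blacksquare$

\bigskip
\textbf{References}

\medskip
Borwein, P., Erd\'elyi, T., 2000. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. Math. Ann., 316, 39--60.

Chen, X., Price, E., 2019. Active regression via linear-sample sparsification. Conference on Learning Theory. arXiv:1711.10051.

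Erickson, K.B., 1973. The strong law of large numbers when the mean is undefined. Trans. Amer. Math. Soc., 185, 371--381.

Fasano, M.V., Maronna, R.A., 2012. Consistency of M estimates for separable nonlinear regression models. arXiv:1207.0473.

Fasano, M.V., Maronna, R.A., Sued, M., Yohai, V.J., 2012. Continuity and differentiability of regression M functionals. Bernoulli, 18, 1284--1309.

Huber, P.J., 1967. The behavior of maximum likelihood estimates under nonstandard conditions. Proc. Fifth Berkeley Symp. Math. Statist. Probab., 1, 221--233.

Jennrich, R.I., 1969. Asymptotic properties of non-linear least squares estimators. Ann. Math. Statist., 40, 633--643.

Kesten, H., 1970. The limit points of a normalized random walk. Ann. Math. Statist., 41, 1173--1205.

Kochen, S., Stone, C., 1964. A note on the Borel--Cantelli lemma. Illinois J. Math., 8, 248--251.

Laskowski, M.C., 1992. Vapnik--Chervonenkis classes of definable sets. J. London Math. Soc., 45, 377--384.

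McDiarmid, C., 1989. On the method of bounded differences, in Surveys in Combinatorics, 148--188. Cambridge University Press.

Oberhofer, W., 1982. The consistency of nonlinear regression minimizing the $L_1$-norm. Ann. Statist., 10, 316--319.

Pollard, D., 1990. Empirical Processes: Theory and Applications. Institute of Mathematical Statistics, Hayward.

Reverbel, M., Segers, J., 2026. Unrestricted conditional maximum likelihood estimation for a Fr\'echet regression model. arXiv:2609.14607.

Richardson, G.D., Bhattacharyya, B.B., 1986. Consistent estimators in nonlinear regression for a noncompact parameter space. Ann. Statist., 14, 1591--1596.

van de Geer, S., Wegkamp, M., 1996. Consistency for the least squares estimator in nonparametric regression. Ann. Statist., 24, 2513--2523.

van der Vaart, A., Wellner, J.A., 2000. Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes, in High Dimensional Probability II, 115--133. Birkh\"auser, Boston.

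Wilkie, A.J., 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., 9, 1051--1094.

\end{document}
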